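# Sparse Recovery from Saturated Measurements Beyond the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse vectors can be recovered from Gaussian measurements that saturate at a fixed level, and Foucart and Needham suggested that other random matrices should work as well. This article determines when they do, for all matrices with independent, identically distributed, centered subexponential entries. The only obstruction is a set of vectors defined by the support of the entry distribution. Sparse vectors of bounded magnitude that keep away from this set are all recovered exactly by $\ell_1$-minimization from $O(s\ln(eN/s))$ measurements. Each distribution therefore has a critical magnitude, below which $\ell_1$-minimization succeeds and above which every method fails, whatever the number of measurements. For random signs, it is $1/\sqrt2$ times the saturation level. When almost all measurements saturate, a second sharp threshold appears, set by the lattice span of the distribution. A linear program recovers the large vectors whose entries are below this threshold, from a number of measurements that is linear in the magnitude and optimal up to a logarithm. It does the same for most directions up to exponentially large magnitudes, and for all sparse vectors when the entries have a suitable density.

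*Key words and phrases:* Compressive sensing, saturation, non-Gaussian matrices, linear programming, small-ball method, band-limited minorants.

*AMS classification:* 94A12, 90C05, 60F05.

## 1 Introduction

The subject of this article is the choice of a random matrix for sensors of limited range. We recall what is known about saturated measurements, describe what can go wrong without Gaussianity, state the results, and fix the notation.

### 1.1 Saturated measurements

An $s$-sparse vector $\mathbf x\in\mathbb R^N$ is observed through $\mathbf y=\mathcal S(\mathbf A\mathbf x)\in\mathbb R^m$, where $\mathcal S$ clips each entry to $[-\mu,\mu]$. If the entries of $\mathbf A$ have standard deviation $\sigma$, then only $\sigma\mathbf x/\mu$ matters, so we take $\sigma=\mu=1$ throughout. The natural decoder is

$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to }\mathcal S(\mathbf A\mathbf z)=\mathbf y.\tag{1}$$

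Laska et al. [9] dealt with saturation through the fact that random matrices tolerate the loss of some rows. Foucart and Needham [6] analyzed (1) for Gaussian matrices with $m$ of order $s\ln(eN/s)$. They proved exact recovery when $\|\mathbf x\|_2$ is small and approximate recovery when $\|\mathbf x\|_2\le\beta$, for any fixed $\beta$. They noted that the first result holds for subexponential matrices, and considered it plausible that the second would also extend beyond the Gaussian case. Measurement errors were treated in [5] and other signal models in [13].

The closest work is that of Abdalla, Freeman, Ramos, and Taylor [1]. They prove that $\mathbf x\mapsto\mathcal S(\mathbf A\mathbf x)$ is stably injective on sparse vectors of bounded magnitude under two small-ball conditions. For i.i.d. entries, these conditions exclude every distribution that has an atom or whose support misses the origin. For rows that behave like uniform vectors on a sphere, they use $\beta\ln(\beta)\,s\ln(eN/s)$ measurements to separate sparse vectors. They use $\beta^3\ln(\beta)\,s\ln(eN/s)$ measurements to separate effectively sparse vectors, which is the case relevant to convex programs. They leave open the characterization of the distributions that allow stable recovery at a fixed saturation level.

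In the one-bit setting, Ai et al. [2] estimate directions from non-Gaussian measurements, up to an error that depends on $\|\mathbf x\|_\infty/\|\mathbf x\|_2$ and does not vanish as $m$ grows.

### 1.2 Non-Gaussian matrices and degenerate vectors

From now on, the entries of $\mathbf A$ are independent copies of a random variable $\xi$ satisfying

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad\mathbb E\exp(4r_0|\xi|)<\infty\ \text{ for some }r_0\in(0,1).$$

Nothing else is assumed unless stated. The closed set $K\subseteq\mathbb R$ is the support of $\xi$. The *span* $g$ of $\xi$ is the largest number such that $K$ lies in a translate of $g\mathbb Z$, with $g=0$ if there is none.

Random signs show that some restriction is needed. The vectors $(t,t,0,\dots,0)$ with $t\ge1/2$ all have the same saturated measurements, because a row is either orthogonal to them or saturates. To describe this obstruction in general, set

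$$U(\mathbf x):=\{\mathbf b\in K^N:\ |\langle\mathbf b,\mathbf x\rangle|<1\}.$$

We call $\mathbf x$ *degenerate* if $U(\mathbf x)$ does not span $\mathbb R^N$, and we write $\mathcal D_N$ for the set of degenerate vectors. A spanning criterion of this kind was used for fixed frames in [3].

Nondegeneracy is a purely qualitative property. It ignores the probabilities that $\xi$ assigns to its values, and a given spanning family of rows may be exponentially unlikely.

### 1.3 Overview of the results

Our first result is that degeneracy is nevertheless the only obstruction.

**Theorem 1.**

(a) *Let $\mathbf x\in\mathcal D_N$ and $t>1$. There is a nonzero $\mathbf h$ supported in $\operatorname{supp}(\mathbf x)$ such that, for every matrix $\mathbf A$ with entries in $K$, the vector $\mathcal S(\mathbf A(t\mathbf x+\delta\mathbf h))$ is the same for all small enough $|\delta|$. If $K$ is bounded, the range of $\delta$ does not depend on $\mathbf A$ or on $m$.*

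(b) *Given $\beta,\varepsilon>0$, there are $C,c>0$ depending only on $\xi,\beta,\varepsilon$ such that the following holds with probability at least $1-C\exp(-cm)$ when $m\ge Cs\ln(eN/s)$. Every $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\beta$ and $\operatorname{dist}(\mathbf x,\mathcal D_N)\ge\varepsilon$ is the unique solution of (1). Moreover,*

$$\frac1m\|\mathcal S(\mathbf A\mathbf z)-\mathcal S(\mathbf A\mathbf x)\|_1\ge c\min\{1,\|\mathbf z-\mathbf x\|_2\}\quad\text{whenever }\|\mathbf z-\mathbf x\|_1\le2\sqrt s\,\|\mathbf z-\mathbf x\|_2.\tag{2}$$

This leads to the *critical magnitude*

$$\beta_*:=\inf\{\|\mathbf x\|_2:\ \mathbf x\in\mathcal D_N,\ N\ge1\}.$$

**Theorem 2.** *If $\beta<\beta_*$, the conclusions of Theorem 1(b) hold for all $s$-sparse vectors with $\|\mathbf x\|_2\le\beta$. If $\beta>\beta_*$ and $s\ge s_0(K,\beta)$, no matrix with entries in $K$ separates these vectors. Furthermore:*

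(a) *$\beta_*=\infty$ if and only if $0$ is an accumulation point of $K$.*

(b) *If $0$ is an isolated point of $K$, then $\beta_*=1/\operatorname{dist}(0,K\setminus\{0\})$.*

(c) *If $0\notin K$ and $-d_-<0<d_+$ are its two neighbors in $K$, then*

$$\frac{\sqrt2}{d_-+d_+}\le\beta_*\le\frac1{\min\{d_-,d_+\}},$$

*with equality on the left when $\xi$ takes two values. In particular, $\beta_*=1/\sqrt2$ for random signs.*

(d) *If $K$ is symmetric, the infimum defining $\beta_*$ can be restricted to $N=2$.*

Thus the extension suggested in [6] holds at all magnitudes exactly when $K$ accumulates at the origin, and it then holds with exact recovery. With $s=N$, inequality (2) applies to every $\mathbf z$. This answers the fixed-level question of [1] for the i.i.d. distributions considered here, apart from the single value $\beta=\beta_*$.

We next let the magnitude grow, so that almost all measurements saturate. The unsaturated rows are then nearly orthogonal to $\mathbf x$ and constrain its scale only weakly. We therefore fix the scale separately, using the normalization of Plan and Vershynin [10]:

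$$\underset{\mathbf z\in\mathbb R^N,\ \lambda\in\mathbb R}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to }\ \langle\mathbf a_i,\mathbf z\rangle=\lambda y_i\ \text{ if }|y_i|<1,\qquad\langle\operatorname{sgn}(\mathbf y),\mathbf A\mathbf z\rangle=m.\tag{3}$$

We say that this linear program recovers $\mathbf x$ if it has a unique solution $(\mathbf z,\lambda)$ and $\mathbf z/\lambda=\mathbf x$.

**Theorem 3.** *There are constants $\beta_0,c_0,c,C>0$, depending only on $\xi$ and, in case (a), on $B$, with the following property. Let $\mathcal X$ be one of these families of nonzero $s$-sparse vectors.*

(a) *Bounded entries: for a fixed $B>0$ with $Bg<1$, all those with $\|\mathbf x\|_\infty\le B$ and $\|\mathbf x\|_2\ge\beta_0$. The last condition can be dropped when $\xi$ takes two values.*

(b) *Typical directions: all those with $\beta_0\le\|\mathbf x\|_2\le\exp(c_0s)$ whose nonzero entries, divided by $\|\mathbf x\|_2$, form a vector of $\mathcal U_s$. Here $\mathcal U_s$ is a subset of the unit sphere of $\mathbb R^s$ that depends only on $\xi$ and $s$ and has normalized measure at least $1-C\exp(-cs)$.*

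(c) *All vectors, provided that $\xi$ has a bounded density which is bounded below by a positive constant near $0$.*

*For every $\beta\ge1$, if*

$$m\ge C\beta s\ln(e\beta N/s),$$

*then, with probability at least $1-C\exp(-cm/\beta)$, the program (3) recovers every $\mathbf x\in\mathcal X$ with $\|\mathbf x\|_2\le\beta$.*

For example, a random sign matrix recovers all sparse vectors with entries at most $0.49$ in absolute value, including those for which only a fraction of order $1/\sqrt s$ of the measurements is unsaturated. With $0.51$ in place of $0.49$, no sign matrix does. Case (c) covers the uniform, Laplace, and Gaussian distributions.

Proposition 12 shows that the threshold $1/g$ is sharp and that every decoder needs $m\ge c\|\mathbf x\|_2\,s$. We do not determine whether $\beta$ is needed inside the logarithm. Lemma 6 is proved by compactness, so the constants that rely on it are not explicit.

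Theorems 1, 2, and 3 are proved in Sections 2, 3, and 4, respectively.

### 1.4 Notation

The rows of $\mathbf A$ are $\mathbf a_1,\dots,\mathbf a_m$, and $\mathbf a$ is a vector with the same distribution. Distances are Euclidean. The constants $c,C>0$ may change from line to line. They depend on $\xi$ and on the parameters indicated, but never on $m$, $s$, or $N$. We often use the bounds $\mathbb E\langle\mathbf a,\mathbf h\rangle^4\le C$ and $\mathbb E\exp(r_0|\langle\mathbf a,\mathbf h\rangle|)\le C$, valid for $\|\mathbf h\|_2\le1$.

For $\mathbf x\ne\mathbf 0$, we put $R=\|\mathbf x\|_2$ and $\mathbf u=\mathbf x/R$, and we write $\mathbf h^\perp$ for the component of $\mathbf h$ orthogonal to $\mathbf x$. The norm adapted to the unsaturated rows is given by

$$\|\mathbf h\|_{\mathbf x}^2:=\min_{t\in\mathbb R}\big(\|\mathbf h-t\mathbf x\|_2^2+t^2\big)=\|\mathbf h^\perp\|_2^2+\frac{\langle\mathbf h,\mathbf u\rangle^2}{1+R^2}.\tag{4}$$

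For $\mathbf x=\mathbf 0$, it is the Euclidean norm. The first expression shows that $\|\mathbf h\|_{\mathbf x}\le2\|\mathbf h\|_{\mathbf x'}$ when $\|\mathbf x-\mathbf x'\|_2\le1$.

## 2 The bounded-magnitude regime

We prove Theorem 1 by reducing uniform recovery to a property of a single row and then verifying this property. The reduction is used again in Section 4.

### 2.1 Auxiliary lemmas

We begin with the modified restricted isometry property of subexponential matrices (see [4]).

**Lemma 4.** *There are $c_1>0$ and $C_1\ge1$ depending only on $\xi$ such that, for any integer $L\ge1$ and any $m\ge CLs\ln(eN/s)$, with probability at least $1-2\exp(-cm)$,*

$$\|\mathbf A\mathbf z\|_1\ge c_1m\|\mathbf z\|_2\ \text{ for all $s$-sparse }\mathbf z,\qquad\|\mathbf A\mathbf z\|_1\le C_1m\Big(\|\mathbf z\|_2+\frac{\|\mathbf z\|_1}{\sqrt{Ls}}\Big)\ \text{ for all }\mathbf z.$$

*Proof.* The fourth-moment bound and Hölder's inequality give $c\|\mathbf z\|_2\le\mathbb E|\langle\mathbf a,\mathbf z\rangle|\le\|\mathbf z\|_2$. Bernstein's inequality and a net then give $c_1m\|\mathbf z\|_2\le\|\mathbf A\mathbf z\|_1\le C_1m\|\mathbf z\|_2$ for all $\min\{Ls,N\}$-sparse vectors. For a general $\mathbf z$, split its entries into blocks of size $Ls$ by decreasing magnitude. The $\ell_2$-norms of the blocks sum to at most $\|\mathbf z\|_2+\|\mathbf z\|_1/\sqrt{Ls}$ (see [7, Chapter 6]). □

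Let $\gamma,p\in(0,1)$. We call $\mathbf x$ *$(\gamma,p)$-regular* if there is an event $E$, depending on $\mathbf a$ and possibly on auxiliary randomness, such that

- (R1) $\mathbb P(E)\ge p$, and $|\langle\mathbf a,\mathbf x\rangle|\le1-\gamma$ on $E$;
- (R2) $\mathbb E[\exp(\gamma|\langle\mathbf a,\mathbf h\rangle|)\mid E]\le1/\gamma$ whenever $\|\mathbf h\|_2\le1$;
- (R3) $\mathbb E[\langle\mathbf a,\mathbf h\rangle^2\mid E]\ge\gamma\|\mathbf h\|_{\mathbf x}^2$ for all $\mathbf h$.

Regularity is preserved when $\gamma$ or $p$ decreases. The next lemma combines the small-ball method [8] with a net of signals. Nets are used for a similar purpose in [1].

**Lemma 5.** *Let $\gamma,p\in(0,1)$ and $\kappa,\beta\ge1$. There are $c,C>0$ depending only on $\xi,\gamma,\kappa$ such that the following holds with probability at least $1-C\exp(-cpm)$ when $pm\ge Cs\ln(e\beta N/(ps))$. For every $s$-sparse $(\gamma,p)$-regular $\mathbf x$ with $\|\mathbf x\|_2\le\beta$, and every nonzero $\mathbf v$ of the form*

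$$\mathbf v=\mathbf h+t\mathbf x,\qquad\|\mathbf h\|_2+\|\mathbf h\|_1/\sqrt s+|t|\le\kappa\|\mathbf v\|_{\mathbf x},\tag{5}$$

*at least $cpm$ indices $i$ satisfy both $|\langle\mathbf a_i,\mathbf x\rangle|\le1-\gamma/2$ and $|\langle\mathbf a_i,\mathbf v\rangle|\ge c\|\mathbf v\|_{\mathbf x}$.*

*Proof.* *A fixed signal.* Let $\mathbf x_0$ be regular, with event $E$, and put

$$V(\mathbf x_0):=\{\mathbf h+t\mathbf x_0:\ \|\mathbf h\|_2+\|\mathbf h\|_1/\sqrt s+|t|\le4\kappa,\ \ \|\mathbf h+t\mathbf x_0\|_{\mathbf x_0}\ge1/2\}.$$

Except with probability $\exp(-pm/8)$, the event $E$ occurs for $n\ge pm/2$ rows. Given their indices, these rows $\mathbf b_1,\dots,\mathbf b_n$ are independent, each distributed as $\mathbf a$ conditioned on $E$.

For $\mathbf v\in V(\mathbf x_0)$, the second moment of $\langle\mathbf b_1,\mathbf v\rangle$ is at least $\gamma/4$ by (R3), and its fourth moment is at most $C$ by (R1) and (R2). The Paley–Zygmund inequality provides $q=q(\gamma,\kappa)\in(0,1)$ such that $\mathbb P(|\langle\mathbf b_1,\mathbf v\rangle|\ge2q)\ge q$.

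Let $\mathbf w=n^{-1}\sum_i\epsilon_i\mathbf b_i$, with independent random signs $\epsilon_i$, and let $k=s\ln(eN/s)$. Splitting $\mathbf h$ into blocks as before gives

$$W:=\mathbb E\sup_{\mathbf v\in V(\mathbf x_0)}|\langle\mathbf w,\mathbf v\rangle|\le4\kappa\Big(\mathbb E\max_{|S|=s}\|\mathbf w_S\|_2+\mathbb E|\langle\mathbf w,\mathbf x_0\rangle|\Big)\le C\Big(\sqrt{\frac kn}+\frac kn\Big).$$

The first expectation is bounded using (R2), Bernstein's inequality, and a $1/2$-net of the $s$-sparse unit vectors. The second is at most $n^{-1/2}$ by (R1).

Apply symmetrization, contraction, and the bounded differences inequality to the function $r\mapsto\min\{1,(|r|/q-1)_+\}$. With probability at least $1-\exp(-q^2n/8)$, we obtain

$$\inf_{\mathbf v\in V(\mathbf x_0)}\frac1n\#\{i:|\langle\mathbf b_i,\mathbf v\rangle|\ge q\}\ge q-\frac{4W}q-\frac q4\ge\frac q2,$$

where the last step uses $n\ge Ck$. Hence, except with probability $2\exp(-cpm)$,

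$$\#\{i:\ |\langle\mathbf a_i,\mathbf x_0\rangle|\le1-\gamma,\ |\langle\mathbf a_i,\mathbf v\rangle|\ge q\}\ge qpm/4\qquad\text{for all }\mathbf v\in V(\mathbf x_0).\tag{6}$$

*All signals.* Let $\delta=q\gamma p/(48C_1)$. The set of vectors $\mathbf x$ in the statement contains a $\delta$-net of cardinality at most $\binom Ns(1+2\beta/\delta)^s$. By a union bound, with the announced probability, (6) holds at every point of the net and Lemma 4 holds with $L=1$.

Take $\mathbf x$ and $\mathbf v$ as in (5), scaled so that $\|\mathbf v\|_{\mathbf x}=1$, and take a net point $\mathbf x_0$ within distance $\delta$ of $\mathbf x$. Since $\mathbf x-\mathbf x_0$ is $2s$-sparse, the decomposition $\mathbf v=(\mathbf h+t(\mathbf x-\mathbf x_0))+t\mathbf x_0$ shows that $\mathbf v\in V(\mathbf x_0)$.

We also have $\|\mathbf A(\mathbf x-\mathbf x_0)\|_1\le3C_1m\delta$. Therefore at most $6C_1m\delta/\gamma=qpm/8$ indices satisfy $|\langle\mathbf a_i,\mathbf x-\mathbf x_0\rangle|>\gamma/2$. Removing them from the set in (6) proves the lemma. □

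The next lemma turns the qualitative spanning condition into a bound that does not depend on the dimension.

**Lemma 6.** *For $\beta,\varepsilon>0$, there is $\gamma=\gamma(\xi,\beta,\varepsilon)\in(0,1)$ such that, in every dimension $N$, each $\mathbf x$ with $\|\mathbf x\|_2\le\beta$ and $\operatorname{dist}(\mathbf x,\mathcal D_N)\ge\varepsilon$ is $(\gamma,\gamma)$-regular.*

*Proof.* It suffices to find $\gamma>0$ such that, for all these $\mathbf x$,

$$\mathbb E\big[\langle\mathbf a,\mathbf h\rangle^2\,\mathbb 1_{\{|\langle\mathbf a,\mathbf x\rangle|\le1-\gamma\}}\big]\ge\gamma\qquad\text{whenever }\|\mathbf h\|_2=1.\tag{7}$$

Indeed, the event in (7) then has probability at least $c\gamma^2$ by the Cauchy–Schwarz inequality, and (R1)–(R3) follow with a smaller $\gamma$.

Suppose that, for each $n\ge2$, (7) fails with $\gamma=1/n$ for some $\mathbf x^n,\mathbf h^n\in\mathbb R^{N_n}$.

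*Passage to a limit.* Permute the coordinates so that $(x_j^n)^2+(h_j^n)^2$ is nonincreasing in $j$, and pad the vectors with zeros. Along a subsequence, $N_n$ is constant or tends to infinity, and $\mathbf x^n,\mathbf h^n$ converge coordinatewise to some $\mathbf x,\mathbf h\in\ell_2$.

Choose $J_n\to\infty$ so slowly that the restrictions to the first $J_n$ coordinates converge in $\ell_2$. The remaining coordinates are uniformly $O(J_n^{-1/2})$. Along a further subsequence, the Gram matrix of the two remainders converges. By Lindeberg's theorem, $(\langle\mathbf a,\mathbf x^n\rangle,\langle\mathbf a,\mathbf h^n\rangle)$ converges in distribution to

$$(X,H)=\Big(\sum_jx_j\xi_j+G_1,\ \sum_jh_j\xi_j+G_2\Big).$$

Here the $\xi_j$ are independent copies of $\xi$, and $(G_1,G_2)$ is an independent centered Gaussian vector, possibly singular. By construction,

$$\mathbb EH^2=1,\qquad\lim_n\|\mathbf x^n\|_2^2=\|\mathbf x\|_2^2+\mathbb EG_1^2.$$

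Fatou's lemma gives $\mathbb E[H^2(1-\delta-|X|)_+]=0$ for each $\delta>0$, so

$$\mathbb P(|X|<1,\ H\ne0)=0.\tag{8}$$

We show that (8) forces $H=0$ almost surely, which is a contradiction.

*Case 1: $G_1$ has positive variance.* Write $X=X_0+G_1$ and $H=H_0+\alpha G_1$, with $(X_0,H_0)$ independent of $G_1$. Given $(X_0,H_0)$, (8) says that the affine function $r\mapsto H_0+\alpha r$ vanishes almost everywhere on an interval. Thus $\alpha=0$ and $H_0=0$ almost surely.

*Case 2: $G_1=0$.* Now $\mathbf x^n\to\mathbf x$ in $\ell_2$. Fix $t>1$ with $(t-1)\beta<\varepsilon/4$. Let $J$ be a large integer, or let $J=N_n$ if this sequence is constant. Write $\mathbf x',\mathbf h'\in\mathbb R^J$ for the first $J$ coordinates of $\mathbf x,\mathbf h$, and put

$$X''=\sum_{j>J}x_j\xi_j,\qquad H''=\sum_{j>J}h_j\xi_j+G_2.$$

For large $n$, the vector $(t\mathbf x',\mathbf 0)\in\mathbb R^{N_n}$ is at distance less than $\varepsilon$ from $\mathbf x^n$, so it is not degenerate. Consequently, $U(t\mathbf x')$ spans $\mathbb R^J$.

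Take $\mathbf b\in U(t\mathbf x')$ and a point $(v,w)$ in the support of $(X'',H'')$ with $|v|<1-1/t$. The point $(\langle\mathbf b,\mathbf x'\rangle+v,\langle\mathbf b,\mathbf h'\rangle+w)$ lies in the support of $(X,H)$, and its first coordinate lies in $(-1,1)$. Since the set in (8) is open,

$$\langle\mathbf b,\mathbf h'\rangle+w=0.\tag{9}$$

In particular, $H''$ is almost surely constant on the event $\{|X''|<1-1/t\}$. By the choice of $J$, the probability of this event is as close to $1$ as we wish. The difference of two independent copies of $H''$ therefore vanishes with probability close to $1$.

On the other hand, the fourth moment of this difference is at most $C$ times its squared variance, with $C$ independent of $J$. Unless it vanishes almost surely, it is nonzero with probability at least $1/C$. Hence $H''$ is constant, and it equals $0$ because it is centered. Now (9) says that $\mathbf h'$ is orthogonal to $U(t\mathbf x')$. Thus $\mathbf h'=\mathbf 0$ and $H=0$. □

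### 2.2 Main result

*Proof of Theorem 1.* (a) If $U(\mathbf x)$ is empty, take $\mathbf h=\mathbf x$. Otherwise, take any $\mathbf h\ne\mathbf 0$ orthogonal to $U(\mathbf x)$. When $x_j=0$, the $j$th coordinate of an element of $U(\mathbf x)$ can be changed freely within $K$, so $h_j=0$.

Rows that belong to $U(\mathbf x)$ do not see the perturbation $\delta\mathbf h$. Every other row satisfies $|\langle\mathbf a_i,t\mathbf x\rangle|\ge t$, and it stays saturated with the same sign as long as $|\delta|\,\|\mathbf A\mathbf h\|_\infty\le t-1$. If $K$ is bounded, then $\|\mathbf A\mathbf h\|_\infty$ is bounded independently of $\mathbf A$.

(b) We may assume $\beta\ge1$. Take $\gamma$ from Lemma 6, and apply Lemma 5 with $p=\gamma$ and $\kappa=3\sqrt{1+\beta^2}$. For $\mathbf z\ne\mathbf x$ as in (2), the vector $\mathbf v=\mathbf z-\mathbf x$ satisfies (5) with $t=0$. Each of the indices supplied by Lemma 5 obeys

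$$|\mathcal S(\langle\mathbf a_i,\mathbf z\rangle)-\mathcal S(\langle\mathbf a_i,\mathbf x\rangle)|\ge\min\{\gamma/2,\ c\|\mathbf v\|_2\},$$

and there are at least $cm$ of them. This proves (2).

Finally, if $\|\mathbf z\|_1\le\|\mathbf x\|_1$ and $S=\operatorname{supp}(\mathbf x)$, then $\|\mathbf v_{\overline S}\|_1\le\|\mathbf v_S\|_1$, so $\|\mathbf v\|_1\le2\sqrt s\|\mathbf v\|_2$. By (2), such a $\mathbf z$ is feasible for (1) only if $\mathbf z=\mathbf x$. □

## 3 The critical magnitude

To prove Theorem 2, we need to locate the degenerate vectors.

### 3.1 Auxiliary lemmas

**Lemma 7.** *Suppose that $K$ contains $-d_-<0$ and $d_+>0$, and let $d=d_-+d_+$. If $\|\mathbf x\|_2<\sqrt2/d$ or $\|\mathbf x\|_\infty<1/d$, then $\mathbf x$ is not degenerate.*

*Proof.* Assume that $\|\mathbf x\|_2<\sqrt2/d$. Let $\mathbf b$ have independent centered entries in $\{-d_-,d_+\}$. Their variance is $d_-d_+$, and two of them differ with probability $q:=2d_-d_+/d^2\le1/2$. By Chebyshev's inequality, $\mathbb P(\mathbf b\notin U(\mathbf x))<q$. It is therefore enough to show that $\mathbb P(\langle\mathbf b,\mathbf h\rangle\ne0)\ge q$ for every $\mathbf h\ne\mathbf 0$.

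This is clear if $\mathbf h$ has one nonzero entry. Otherwise, choose distinct $j,j'$ with $h_jh_{j'}\ne0$ and condition on the other entries of $\mathbf b$. Two values of $(b_j,b_{j'})$ that differ in exactly one position cannot both give $\langle\mathbf b,\mathbf h\rangle=0$. The zero set thus lies within $\{b_j=b_{j'}\}$ or within $\{b_j\ne b_{j'}\}$, and has probability at most $1-q$.

Assume now that $\|\mathbf x\|_\infty<1/d$, and fix $j$. The numbers $w$ for which both $w-d_-x_j$ and $w+d_+x_j$ lie in $(-1,1)$ form an interval that contains $0$ and has length greater than $1$. By changing one $b_i\in\{-d_-,d_+\}$ at a time, we can move $\sum_{i\ne j}b_ix_i$ from a nonpositive to a nonnegative value in steps shorter than $1$. The sum must visit that interval. Hence two elements of $U(\mathbf x)$ differ only in position $j$, and the span of $U(\mathbf x)$ contains the basis vector $\mathbf e_j$. □

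**Lemma 8.** *Suppose that $K$ is symmetric and contains $d>0$. If $\mathbf x$ is degenerate and $\|\mathbf x\|_2<1/d$, then its two largest entries in absolute value form a vector of $\mathcal D_2$.*

*Proof.* After rescaling, reordering, changing signs, and padding with zeros, we may assume that $d=1$ and $x_1\ge x_2\ge\dots\ge0$. Note that $x_1<1$ and $x_3+x_4\le(x_1+\dots+x_4)/2\le\|\mathbf x\|_2<1$.

Define $v_2=x_1-x_2$ and $v_{j+1}=|v_j-x_{j+1}|$. Each $v_j$ is a signed sum of $x_1,\dots,x_j$. We have $v_2+x_3\le x_1$ and $v_{j+1}+x_{j+2}\le\max\{v_j,\,x_{j+1}+x_{j+2}\}$. By induction, $v_j+x_{j+1}<1$ for all $j\ge2$.

Suppose that $U(x_1,\dots,x_j)$ spans $\mathbb R^j$ for some $j\ge2$. Each of its elements extends to an element of $U(x_1,\dots,x_{j+1})$ by appending a suitable sign. The element that produces $v_j$ extends with both signs. Thus $U(x_1,\dots,x_{j+1})$ spans $\mathbb R^{j+1}$. Nondegeneracy of $(x_1,x_2)$ would therefore imply nondegeneracy of $\mathbf x$. □

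### 3.2 Main result

*Proof of Theorem 2.* If $\|\mathbf x\|_2\le\beta<\beta_*$, then $\operatorname{dist}(\mathbf x,\mathcal D_N)\ge\beta_*-\beta$, and Theorem 1(b) applies. If $\beta>\beta_*$, take a degenerate vector of norm less than $\beta$ and let $s_0$ be its dimension. It stays degenerate when padded with zeros, and Theorem 1(a) applies with $t$ close to $1$.

Let $d_0=\operatorname{dist}(0,K\setminus\{0\})$. If $d_0>0$, then $\mathbf e_1/d_0$ is degenerate, so $\beta_*\le1/d_0$. If $0\in K$ and $d_0\|\mathbf x\|_\infty<1$, then $U(\mathbf x)$ contains a nonzero multiple of every $\mathbf e_j$. Since $K$ is closed, these two facts give (a), (b), and the upper bound in (c).

Lemma 7 gives the lower bound in (c). When $K=\{-d_-,d_+\}$, it is attained by $(1,-1)/(d_-+d_+)$, whose unsaturated rows all have two equal entries. Finally, (d) follows from the previous paragraph when $0\in K$. When $0\notin K$, it follows from the degeneracy of $\mathbf e_1/d_0$ and from Lemma 8 with $d=d_0$. □

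## 4 The large-magnitude regime

For Theorem 3, we need regularity with $p$ of order $1/R$ and with $\gamma$ independent of $R$. This requires control of a row conditioned on a rare event, which we obtain by Fourier analysis. The use of characteristic functions follows Littlewood–Offord theory [11], and the test function is a minorant in the style of Beurling and Selberg [14].

### 4.1 Auxiliary lemmas

Let $\varphi(t)=\mathbb E\exp(it\xi)$, and let $D(t)=1-|\varphi(t)|^2$ for real $t$. Fix $t_0>0$ such that $D(t)\ge t^2/2$ for $|t|\le t_0$.

**Lemma 9.** *There is $C_0>0$ such that, for all real $t$,*

$$\omega(t):=\max_{\zeta\in\mathbb C,\ |\zeta|\le r_0}|\varphi(t+\zeta)|\exp(-C_0|\zeta|^2)\le\exp(-D(t)/4).$$

*Proof.* Since $\xi$ is centered with unit variance, $|\varphi'(t)|=|\mathbb E[\xi(e^{it\xi}-\varphi(t))]|\le\sqrt{D(t)}$. Moreover, $\varphi''$ is bounded on the strip $|\operatorname{Im}z|\le r_0$. Taylor's formula gives

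$$|\varphi(t+\zeta)|\le1-\frac{D(t)}2+|\zeta|\sqrt{D(t)}+C|\zeta|^2\le1-\frac{D(t)}4+(C+1)|\zeta|^2.$$

Take $C_0=C+1$. □

For $\mathbf x=R\mathbf u$ and $\Theta>0$, we define

$$\Omega(\theta):=\prod_j\omega(\theta u_j),\qquad T:=\|\mathbf u\|_\infty^{-1/4},\qquad\Delta_\Theta(\mathbf x):=\|\mathbf u\|_\infty+\int_{T\le|\theta|\le\Theta R}\Omega(\theta)\,d\theta.$$

The integral measures how close $\langle\mathbf a,\mathbf x\rangle$ comes to living on a lattice of step at least $2\pi/\Theta$. In the next lemma, any $\Theta>2\pi$ is allowed, and this is what produces the sharp threshold $1/g$.

**Lemma 10.** *For each $\Theta>2\pi$, there are $\eta,\gamma,C>0$ depending only on $\xi$ and $\Theta$ such that every $\mathbf x$ with $R\ge1/\eta$ and $\Delta_\Theta(\mathbf x)\le\eta$ is $(\gamma,\gamma/R)$-regular and satisfies $\mathbb P(|\langle\mathbf a,\mathbf x\rangle|\le1)\le C/R$.*

*Proof.* Write $X=\langle\mathbf a,\mathbf x\rangle$ and $\nu=\|\mathbf u\|_\infty$. Below, $o(1)$ tends to zero with $\eta$, uniformly in all the vectors involved. For $\|\mathbf h\|_2\le1$ and complex $z$ with $|z|\le r_0$, put

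$$F(\theta,z):=\mathbb E\exp\big(i\theta\langle\mathbf a,\mathbf u\rangle+iz\langle\mathbf a,\mathbf h\rangle\big)=\prod_j\varphi(\theta u_j+zh_j).$$

The definition of $\omega$ gives $|F(\theta,z)|\le e^{C_0}\Omega(\theta)$. For $|\theta|\le T$, we have $|\theta u_j|\le\nu^{3/4}\le t_0$, so $\Omega(\theta)\le\exp(-\theta^2/8)$. Consequently,

$$\int_{|\theta|\le\Theta R}|F(\theta,z)|\,d\theta\le C.\tag{10}$$

Call a function $f$ *admissible* if it is continuous and integrable and its Fourier transform $\widehat f(\theta)=\int f(v)e^{-i\theta v}dv$ vanishes outside $[-\Theta,\Theta]$. In this case,

$$f(X)=\frac1{2\pi R}\int_{|\theta|\le\Theta R}\widehat f(\theta/R)\,e^{i\theta\langle\mathbf a,\mathbf u\rangle}\,d\theta.\tag{11}$$

*Upper bounds.* The function $8\sin^2(v/2)/v^2$ is admissible, nonnegative, and at least $1$ on $[-1,1]$. Using (11) and then (10) with $z=\pm ir_0$, we get

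$$\mathbb E\big[\exp(r_0|\langle\mathbf a,\mathbf h\rangle|)\,\mathbb 1_{\{|X|\le1\}}\big]\le C/R.\tag{12}$$

In particular, $\mathbb P(|X|\le1)\le C/R$.

*A local limit formula.* Let $\mathbf h$ now be a unit vector orthogonal to $\mathbf u$, and put $H=\langle\mathbf a,\mathbf h\rangle$. The entries of $\mathbf h$ need not be small. We claim that, for each fixed admissible $f$,

$$\sqrt{2\pi}\,R\ \mathbb E[H^\ell f(X)]=m_\ell\int f+o(1),\qquad\ell=0,1,2,\tag{13}$$

where $m_0=m_2=1$ and $m_1=0$.

Set $\Phi_\ell(\theta)=\mathbb E[H^\ell e^{i\theta\langle\mathbf a,\mathbf u\rangle}]=(-i\partial_z)^\ell F(\theta,0)$. Cauchy's estimates give $|\Phi_\ell|\le C\Omega$, so the integral of $|\Phi_\ell|$ over $T\le|\theta|\le\Theta R$ is at most $C\eta$.

Near the origin, $\Lambda=\ln\varphi$ is analytic and $\Lambda(t)=-t^2/2+O(|t|^3)$. For $|\theta|\le T$, it follows that

$$\sum_j\Lambda(\theta u_j)=-\frac{\theta^2}2+O(T^3\nu),\qquad\sum_jh_j\Lambda'(\theta u_j)=O(T^2\nu),\qquad\sum_jh_j^2\Lambda''(\theta u_j)=-1+O(T\nu).$$

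The middle estimate uses $\langle\mathbf h,\mathbf u\rangle=0$ and $\sum_j|h_j|u_j^2\le\nu$. Differentiating $F=\exp\big(\sum_j\Lambda(\theta u_j+zh_j)\big)$ at $z=0$ yields

$$\Phi_\ell(\theta)=e^{-\theta^2/2}\big(m_\ell+O(\nu^{1/4})\big)\qquad\text{for }|\theta|\le T.$$

Since $\widehat f$ is bounded and continuous, and since $T,R\to\infty$ as $\eta\to0$, formula (11) now gives (13).

*A minorant.* Let $r=2\pi/\Theta<1$ and $\rho=(1+r)/2$, and define

$$\psi(v):=(\rho^2-v^2)\left(\frac{\sin(\pi v/r)}{v(r^2-v^2)}\right)^2.$$

The functions $\psi$, $v\psi$, and $v^2\psi$ are entire of exponential type $\Theta$, and they are $O(v^{-2})$ at infinity on the real line. By the Paley–Wiener theorem, they are admissible. We also have $\psi\le C\,\mathbb 1_{[-\rho,\rho]}$.

On the lattice $r\mathbb Z$, the function $\psi$ is positive at $0$ and $\pm r$ and vanishes elsewhere. The Fourier transform of an admissible function vanishes at all nonzero multiples of $\Theta$, so Poisson summation gives

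$$\int\psi=r\psi(0)+2r\psi(r)>0,\qquad\int v^2\psi(v)\,dv=2r^3\psi(r)>0.$$

*Conclusion.* Take $E=\{|X|\le\rho\}$. By (13), $\mathbb P(E)\ge c\,\mathbb E\psi(X)\ge c/R$. This gives (R1), and (R2) then follows from (12).

Any vector can be written as $\alpha\mathbf h+t\mathbf x$, with $\mathbf h$ a unit vector orthogonal to $\mathbf u$. Expanding the square and applying (13) to each term, we obtain

$$\mathbb E\big[(\alpha H+tX)^2\,\mathbb 1_E\big]\ge c\,\mathbb E\big[(\alpha H+tX)^2\psi(X)\big]=\frac c{\sqrt{2\pi}R}\Big(\alpha^2\int\psi+t^2\int v^2\psi+o(1)(\alpha^2+t^2)\Big).$$

For small $\eta$, the right-hand side is at least $c(\alpha^2+t^2)/R\ge c\|\alpha\mathbf h+t\mathbf x\|_{\mathbf x}^2/R$. Dividing by $\mathbb P(E)\le C/R$ gives (R3). □

We now apply this criterion to the three families.

**Lemma 11.** *The constants $\beta_0,c_0$ and the set $\mathcal U_s$ in Theorem 3 can be chosen so that every $\mathbf x\in\mathcal X$ is $(\gamma,\gamma/\max\{1,R\})$-regular and satisfies $\mathbb P(|\langle\mathbf a,\mathbf x\rangle|\le1)\le C/R$. Here $\gamma$ and $C$ depend only on $\xi$ and, in case (a), on $B$.*

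*Proof.* The probability bound is trivial when $R$ is bounded, and it is part of Lemma 10 whenever that lemma applies.

*(a) Bounded entries.* Since $Bg<1$, we can choose $\Theta>2\pi$ with $\Theta Bg<2\pi$. The real zeros of $D$ are the multiples of $2\pi/g$ if $g>0$, and only $0$ if $g=0$. Hence $D(t)\ge ct^2$ for $|t|\le\Theta B$.

For $|\theta|\le\Theta R$, we have $|\theta u_j|\le\Theta B$, so $\Omega(\theta)\le\exp(-c\theta^2)$. As $\|\mathbf u\|_\infty\le B/R$, the quantity $\Delta_\Theta(\mathbf x)$ tends to zero uniformly as $R\to\infty$. Lemma 10 therefore applies for $R\ge\beta_0$.

If $\xi$ takes two values, Lemma 7 gives $\operatorname{dist}(\mathbf x,\mathcal D_N)\ge1/g-B$. Lemma 6 then covers the range $R\le\beta_0$.

*(b) Typical directions.* Take $\Theta=3\pi$ and $\beta_0=1/\eta$. Let $\mathcal U_s$ be the set of unit vectors $\mathbf u\in\mathbb R^s$ with $\Delta_\Theta(e^{c_0s}\mathbf u)\le\eta$. The quantity $\Delta_\Theta(R\mathbf u)$ is nondecreasing in $R$, and it is unaffected by zero entries because $\omega(0)=1$. So we only need to estimate the measure of $\mathcal U_s$.

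Write $\mathbf u=\mathbf w/\|\mathbf w\|_2$, with $\mathbf w$ standard Gaussian, and fix a small constant $\nu_0\le\eta/3$. With probability at least $1-C\exp(-cs)$, the following three properties hold:

- $\sqrt s/2\le\|\mathbf w\|_2\le2\sqrt s$;
- $\|\mathbf u\|_\infty\le\nu_0$;
- at least half of the $|w_j|$ lie in $[1/2,2]$.

For $|\theta|\le t_0\|\mathbf w\|_2/2$, the coordinates in the last item give $\Omega(\theta)\le\exp(-\theta^2/256)$. Since $T\ge\nu_0^{-1/4}$, this range contributes at most $\eta/3$ to the integral in $\Delta_\Theta$ when $\nu_0$ is small enough. After the substitution $\theta=\|\mathbf w\|_2t$, the rest of the integral is at most

$$Y:=2\sqrt s\int_{t_0/2\le|t|\le2\Theta e^{c_0s}}\ \prod_{j=1}^s\omega(tw_j)\,dt.$$

If $\xi'$ is an independent copy of $\xi$, then

$$\mathbb ED(tw_1)=1-\mathbb E\exp\big(-t^2(\xi-\xi')^2/2\big)\ge c\qquad\text{for }|t|\ge t_0/2.$$

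On this range, $\mathbb E\omega(tw_1)\le1-\mathbb ED(tw_1)/8\le e^{-c_2}$ for some $c_2>0$. With $c_0=c_2/4$, we get $\mathbb EY\le C\exp(-c_2s/2)$. By Markov's inequality, $Y\le\eta/3$ except with probability $C\exp(-cs)$, as required.

*(c) Entries with a density.* The set $\mathcal D_N$ is empty by Theorem 2(a), so Lemma 6 covers any bounded range of $R$. For large $R$, we distinguish two cases.

First, we show that Lemma 10 applies when $\|\mathbf u\|_\infty$ is small. Because the density is bounded, Plancherel's identity gives

$$\int|\varphi(t+iy)|^2dt\le C\,\mathbb Ee^{-2y\xi}\le C\qquad\text{for }|y|\le2r_0.$$

By subharmonicity, $\omega(t)^2$ is at most a constant times the integral of $|\varphi|^2$ over the disc of center $t$ and radius $2r_0$. Hence $\omega\in L^2(\mathbb R)$. Lemma 9 and the Riemann–Lebesgue lemma also give $\omega(t)\le\exp(-c\min\{t^2,1\})$. Together, these facts imply $\int\omega^q\le C/\sqrt q$ for all $q\ge2$.

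For $\|\mathbf u\|_\infty\le1/2$, Hölder's inequality with exponents $1/u_j^2$, used as in [12], yields

$$\int\Omega^{1/2}\le\prod_{u_j\ne0}\Big(\frac1{|u_j|}\int\omega^{1/(2u_j^2)}\Big)^{u_j^2}\le C.$$

For $|\theta|\ge T$, we have $\sum_j\min\{\theta^2u_j^2,1\}\ge T^2$, so $\Omega(\theta)^{1/2}\le\exp(-cT^2)$. Therefore $\Delta_{3\pi}(\mathbf x)\le\|\mathbf u\|_\infty+C\exp(-cT^2)$. This is at most $\eta$ once $\|\mathbf u\|_\infty\le\nu_1$, for a suitable constant $\nu_1>0$.

Second, suppose that some coordinate, say the first, satisfies $|u_1|>\nu_1$. The bounded density of $a_1$ gives $\mathbb P(|\langle\mathbf a,\mathbf x\rangle|\le1)\le C/R$. Let the density be at least $f_0>0$ on $[-b,b]$, and let $R$ be so large that $b|x_1|\ge1$. Write $\mathbf x=(x_1,\mathbf x')$ and $\mathbf a=(a_1,\mathbf a')$.

The vector $2\mathbf x'/(b|x_1|)$ has norm at most $2/(b\nu_1)$. Applying (7) to it gives an event $E'$, depending only on $\mathbf a'$, such that

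$$\mathbb P(E')\ge c,\qquad|\langle\mathbf a',\mathbf x'\rangle|\le b|x_1|/2\ \text{ on }E',\qquad\mathbb E[\langle\mathbf a',\mathbf h'\rangle^2\mid E']\ge c\|\mathbf h'\|_2^2\ \text{ for all }\mathbf h'.$$

Using auxiliary randomness, take an event $E''$ of probability $2bf_0$, depending only on $a_1$ and that randomness, given which $a_1$ is uniform on $[-b,b]$. Put $X=\langle\mathbf a,\mathbf x\rangle$ and $E=E'\cap E''\cap\{|X|\le1/2\}$.

Given $E''$ and a value of $\mathbf a'$ in $E'$, the variable $X$ is uniform on an interval of length $2b|x_1|$ that contains $[-1/2,1/2]$. Thus $\mathbb P(E)=f_0\mathbb P(E')/|x_1|\ge c/R$, which gives (R1). Moreover, given $E$, the vector $\mathbf a'$ has the same law as it has given $E'$, while $X$ is independent of it and uniform on $[-1/2,1/2]$.

Any $\mathbf h$ can be written as $(0,\mathbf h')+t\mathbf x$ with $t=h_1/x_1$, so that $\langle\mathbf a,\mathbf h\rangle=\langle\mathbf a',\mathbf h'\rangle+tX$. Its conditional second moment is at least $c\|\mathbf h'\|_2^2+t^2/12\ge c\|\mathbf h\|_{\mathbf x}^2$, which is (R3). Finally, $\|\mathbf h\|_2\le1$ implies $\|\mathbf h'\|_2\le1+1/\nu_1$ and $|t|\le b$. Together with $\mathbb P(E')\ge c$, this gives (R2). □

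### 4.2 Main result

*Proof of Theorem 3.* By Lemma 11, every $\mathbf x\in\mathcal X$ with $R\le\beta$ is $(\gamma,\gamma/\beta)$-regular. We assume that the conclusion of Lemma 4 holds with $L=\lceil(6C_1/c_1)^2\rceil$. We also assume that the conclusion of Lemma 5 holds with $p=\gamma/\beta$ and with a constant $\kappa$, depending only on $\xi$, that is determined below. Under the hypothesis on $m$, both hold with probability at least $1-C\exp(-cm/\beta)$.

Fix such an $\mathbf x$ and set $\lambda_0=m/\|\mathbf A\mathbf x\|_1$. Since $\operatorname{sgn}(\mathbf y)=\operatorname{sgn}(\mathbf A\mathbf x)$, the pair $(\lambda_0\mathbf x,\lambda_0)$ is feasible for (3). Let $(\mathbf z,\lambda)$ be any feasible pair with $\|\mathbf z\|_1\le\|\lambda_0\mathbf x\|_1$, and put

$$\mathbf h=\mathbf z-\lambda_0\mathbf x,\qquad t=\lambda_0-\lambda,\qquad\mathbf v=\mathbf z-\lambda\mathbf x=\mathbf h+t\mathbf x.$$

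Then $\|\mathbf h\|_1\le2\sqrt s\|\mathbf h\|_2$ and $\langle\operatorname{sgn}(\mathbf y),\mathbf A\mathbf h\rangle=0$. Also, $\langle\mathbf a_i,\mathbf v\rangle=0$ for every unsaturated index $i$.

We first show that the normalization keeps $\mathbf h$ away from the direction of $\mathbf x$. Write $\mathbf h=\mathbf h^\perp+\alpha\mathbf u$, so that $\|\mathbf h^\perp\|_1\le3\sqrt s\|\mathbf h\|_2$. By Lemma 4,

$$c_1m|\alpha|\le|\alpha|\,\|\mathbf A\mathbf u\|_1=|\langle\operatorname{sgn}(\mathbf y),\mathbf A\mathbf h^\perp\rangle|\le C_1m\|\mathbf h^\perp\|_2+\frac{c_1m}2\|\mathbf h\|_2.$$

Since $\|\mathbf h\|_2\le\|\mathbf h^\perp\|_2+|\alpha|$ and $\mathbf h^\perp=\mathbf v^\perp$, it follows that

$$\|\mathbf h\|_2\le2(1+C_1/c_1)\|\mathbf v\|_{\mathbf x}.\tag{14}$$

By (4) and the triangle inequality, we also have

$$\frac{|t|R}{\sqrt{1+R^2}}=\|t\mathbf x\|_{\mathbf x}\le\|\mathbf v\|_{\mathbf x}+\|\mathbf h\|_2\le C\|\mathbf v\|_{\mathbf x}.\tag{15}$$

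If $R\ge1$, then (14) and (15) give (5) for the decomposition $\mathbf v=\mathbf h+t\mathbf x$. If $R<1$, they give $\|\mathbf v\|_2+\|\mathbf v\|_1/\sqrt s\le C\|\mathbf v\|_{\mathbf x}$, which is (5) for the decomposition $\mathbf v=\mathbf v+0\cdot\mathbf x$. This determines $\kappa$.

If $\mathbf v$ were nonzero, Lemma 5 would produce an unsaturated index with $\langle\mathbf a_i,\mathbf v\rangle\ne0$. Hence $\mathbf v=\mathbf 0$, and (14) and (15) give $(\mathbf z,\lambda)=(\lambda_0\mathbf x,\lambda_0)$. □

We finish by showing that the three main features of Theorem 3 cannot be improved.

**Proposition 12.**

(a) *Suppose that $g>0$, and let $\mathbf x=g^{-1}(1,-1,\dots,1,-1,0,\dots,0)$ have any positive even number of nonzero entries. For every matrix with entries in $K$, the vectors $t\mathbf x$ with $t\ge1$ all have the same saturated measurements. Hence Theorem 3(a) fails for every $B>1/g$, whatever $\beta_0$, $m$, and the decoder.*

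(b) *There is $c>0$ such that, if $\mathbf x\in\mathcal X$ and $m\le c\|\mathbf x\|_2\,s$, then with probability at least $1/2$ there are other $s$-sparse vectors, arbitrarily close to $\mathbf x$, with the same saturated measurements.*

(c) *For random signs, $R\mathbf u$ is degenerate for all unit vectors $\mathbf u\in\mathbb R^s$ outside a set of normalized measure at most $C2^s/R$. Hence the range of magnitudes in Theorem 3(b) is in general at most exponential in $s$.*

*Proof.* (a) Differences of elements of $K$ lie in $g\mathbb Z$, so each $\langle\mathbf a_i,\mathbf x\rangle$ is an integer. It is therefore either zero or saturated.

(b) By Lemma 11, the expected number of rows with $|\langle\mathbf a_i,\mathbf x\rangle|\le1$ is at most $Cm/R\le s/2$. With probability at least $1/2$, there are fewer than $s$ such rows. They then annihilate some $\mathbf h\ne\mathbf 0$ supported in a set of size $s$ that contains $\operatorname{supp}(\mathbf x)$. All other rows are strictly saturated, so $\mathcal S(\mathbf A(\mathbf x+\delta\mathbf h))=\mathcal S(\mathbf A\mathbf x)$ for small $|\delta|$.

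(c) For each $\mathbf b\in\{\pm1\}^s$, the unit vectors with $|\langle\mathbf b,\mathbf u\rangle|<1/R$ form a set of measure at most $C/R$. Outside the union of these $2^s$ sets, $U(R\mathbf u)$ is empty. □
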